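\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\DD{\mathbb D}
\def\cU{\mathcal U}
\def\cV{\mathcal V}
\def\cE{\mathcal E}
\def\cT{\mathcal T}
\def\ii{\mathbf i}
\def\eps{\varepsilon}
\def\hM{\widehat M}
\def\hU{\widehat U}
\def\hG{\widehat G}
\def\hS{\widehat\Sigma}
\def\hpi{\hat\pi}
\def\hw{\hat w}
\def\Off{\operatorname{Off}}
\def\diag{\operatorname{diag}}
\def\tr{\operatorname{tr}}
\def\Var{\operatorname{Var}}
\def\Im{\operatorname{Im}}
\def\Re{\operatorname{Re}}

\title{Learning Mixtures of Discrete Product Distributions:\\ the Sharp Incoherence Threshold and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

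\begin{document}
\maketitle

\begin{abstract}
We consider estimating the parameters of a mixture of $r$ product distributions on $\{1,\dots,\ell\}^n$. Jain and Oh gave a polynomial-time method for $n\ge C\kappa^{4.5}\mu^4r^{3.5}$, where $\kappa$ and $\mu$ are the condition number and the block incoherence of the second moment of the component means. We show that $n\ge(2+\gamma)\mu^2r$ suffices, for every alphabet and every condition number, and that identifiability can fail at $n=2\mu^2r$. The same algorithm works without incoherence, under a rank condition that can hold even when the coordinates admit no split into two full-rank views. Its sample size does not involve $\kappa$, and we prove a lower bound that matches it up to logarithms for two components of comparable weight. We also treat linearly dependent means. Every component that a polynomial of degree $t$ isolates from the others can be recovered, however light or close together the others are, under a threshold that is again sharp for each $t$. The missing blocks of the second moment are filled in by iterating complex Schur complements, and higher moments are estimated by explicit multilinear statistics.
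\end{abstract}

\section{Introduction}

A mixture of $r\ge2$ product distributions on $[\ell]^n$ generates a sample in two steps. A hidden type $q\in[r]$ is chosen with probability $w_q>0$. Given the type, the $n$ coordinates are drawn independently, coordinate $i$ from a distribution $\pi_{q,i}\in\R^\ell$. We record the sample as $x=(x_1,\dots,x_n)\in\{0,1\}^{\ell n}$, where the block $x_i$ is the indicator vector of the $i$-th symbol. The mean of type $q$ is then $\pi_q=(\pi_{q,1},\dots,\pi_{q,n})$. Put
\[
\Pi=[\pi_1\ \cdots\ \pi_r],\qquad W=\diag(w),\qquad F=\Pi W^{1/2},\qquad M_2=FF^T .
\]
This is the latent class model of statistics, and it contains the Dawid--Skene model of crowdsourcing \cite{DS79}. We want to estimate $w$ and $\Pi$ in time polynomial in all of $n$, $\ell$ and $r$. Such estimates also give a density estimate and a clustering rule.

The algorithms of \cite{FOS08,CM19} apply to arbitrary mixtures, but their exponents grow with $r$. Jain and Oh \cite{JO14} obtained a fixed polynomial for well-behaved mixtures. Let $\sigma=\sigma_r(M_2)$ and $\kappa=\sigma_1(M_2)/\sigma$, and let $\cU$ be the span of the means. The \emph{leverage} of $\cU$ is
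\[
L=\max_{i\in[n]}\ \max_{0\ne u\in\cU}\ \|u_i\|^2/\|u\|^2 .
\]
When the means are linearly independent, the block incoherence $\mu$ of \cite{JO14} is given by $L=\mu^2r/n$. Their finite sample theorem assumes
\begin{equation}\label{eq:jo}
n\ge C\kappa^{4.5}\mu^4r^{3.5}\qquad\text{and}\qquad N\ge C\,\frac{\mu^6r^6\kappa^6}{w_{\min}}\Big(\frac n\sigma\Big)^3\frac{\log(n/\delta)}{\eps^2},
\end{equation}
where $N$ is the sample size, and concludes that $\|\hpi_q-\pi_q\|\le\eps\sqrt{rw_{\max}\kappa\sigma/w_{\min}}$. They asked how large $n$ really has to be, and whether the dependence on $\kappa$, on $w_{\min}$ and on full rank is needed. We prove the following.

\begin{itemize}
\item \emph{The sharp threshold.} It suffices that $n\ge(2+\gamma)\mu^2r$, at a cost polynomial in $1/\gamma$. A factor $1/\gamma$ is necessary, and at $\gamma=0$ the parameters need not be identifiable.
\item \emph{No incoherence.} The same algorithm succeeds whenever some rescaling of the blocks brings the leverage below $1/2$. It is not told the rescaling. We characterize these mixtures by a rank condition.
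\item \emph{Fewer samples.} We reach the smaller error $\eps\sqrt{\sigma/w_q}$. Up to logarithms, the sample size is $(n/\sigma+n/\sigma^2)/\eps^2$ plus a term that depends on $n$ only through $\mu$, $\sigma$ and the diameter of the set of means. For two components of comparable weight this is optimal.
\item \emph{Dependent means and small weights.} If $L<1/(2t)$, we compute a list that contains every component isolated from the rest by a polynomial of degree $t$. The cost does not depend on $r$ or $w_{\min}$. The constant $1/(2t)$ is sharp for identification.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Coordinates & Sufficient condition\\ \hline
Jain and Oh \cite{JO14} & any $\ell$ & $n\ge C\kappa^{4.5}\mu^4r^{3.5}$\\
Random views \cite{AHK12} & scalar & $L\le c/\log r$\\
Schramm and Weitz \cite{SW15} & binary & $L<1/4$\\
This paper & any $\ell$ & $L<1/2$ after an unknown rescaling\\ \hline
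\end{tabular}
\caption{Polynomial-time parameter estimation for linearly independent means.}
\end{table}

As in \cite{JO14}, the obstacle is that samples do not reveal moments in which a coordinate is repeated. To recover the diagonal blocks of $M_2$, we start from an imaginary guess and update it by Schur complements. The error stays inside a shrinking family of matrix discs. The unknown rescaling determines the shape of the discs but does not appear in the iteration. For the third moment we use the linear relations among the rows of $\Pi$ to replace a repeated coordinate by a combination of the others. At most two coordinates have to be avoided at a time, and leverage below $1/2$ permits this too.

\section{Related Work}

The moment methods of \cite{AHK12,AGH14} need three conditionally independent views of full rank. A random split of the coordinates supplies them when $L=O(1/\log r)$ \cite{AHK12}. The closest improvement of \cite{JO14} is due to Schramm and Weitz \cite{SW15}. They treat binary coordinates and measure leverage on the span of the $\pm1$ bias vectors, which gives a number at least as large as our $L$. Their Theorem~1.1 asks for leverage below $1/4$ when the bias vectors are independent. For dependent vectors they complete moment tensors of order $m$ recursively, under leverage below $1/(4m)$. We follow them in passing to tensor powers. Gordon et al.\ \cite{GJM24} identify a mixture from $2r-1$ separated binary coordinates, at a cost exponential in $r$.

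Identifiability is usually derived from Kruskal's theorem \cite{AMR09}. Our rank condition \eqref{eq:rank} implies the more general uniqueness condition of Lovitz and Petrov \cite{LP23}, as one sees by applying it to the vectors with sum zero and given support. So uniqueness under \eqref{eq:rank} is not new. Sivan \cite{Siv26} recently gave a polynomial-time algorithm for tensor decomposition under the Lovitz--Petrov condition. Our subject is estimation from polynomially many samples, and we know of no such bound that follows from these results.

The constant $1/2$ appears in the work of Saunderson et al.\ \cite{SCPW12} on splitting an exactly known matrix into a low-rank part and a diagonal or block-diagonal part by trace minimization. For blocks of size one, \eqref{eq:rank} is a form of the Anderson--Rubin condition of factor analysis \cite{AR56}. Noisy recovery of a scalar diagonal is studied in \cite{ZCW22,ZC25,LS24} under incoherence assumptions. From Zhou and Chen \cite{ZC25} we borrow the device of absorbing the signal--noise cross terms into the signal.

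Our analysis of the iteration is modelled on the invariant horodiscs of the Denjoy--Wolff theorem; see \cite{HRS07} for iterations on matrices with positive imaginary part. The rescaling argument adapts \cite{For02,BCCT08}. We also use randomized joint diagonalization \cite{HK24}, the median trick in metric spaces \cite{HS16}, and the idea of gentle sequential measurement \cite{Win99}.

\subsection{Notation}

Let $d=\ell n$. For a vector or matrix with $d$ rows, the subscripts $i$, $S$ and $-i$ select block $i$, the blocks in $S\subseteq[n]$, and all blocks but $i$. The map $\Off$ sets the diagonal blocks of a $d\times d$ matrix to zero. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Let $\ii=\sqrt{-1}$, $\Re Z=(Z+Z^*)/2$ and $\Im Z=(Z-Z^*)/2\ii$. The letters $c,C$ denote positive absolute constants that may change between uses. Running times count arithmetic operations, with eigendecompositions treated as exact.

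Let $D=\max_{p,q}\|\pi_p-\pi_q\|\le\sqrt{2n}$. Suppose $\sigma>0$. Applying $\|Fv\|^2\ge\sigma\|v\|^2$ to $v=e_q$ and to $v=e_p/\sqrt{w_p}-e_q/\sqrt{w_q}$ with $p\neq q$ gives
\begin{equation}\label{eq:basic}
w_q\ge\sigma/n,\qquad r\le n/\sigma,\qquad D^2\ge\|\pi_p-\pi_q\|^2\ge\sigma(1/w_p+1/w_q).
\end{equation}
Also $\mu^2r=nL\ge1$.

\section{Main results}

In place of incoherence we ask that, in suitable units, no coordinate carry half of the energy of any vector in $\cU$.

\begin{definition}
A subspace $\cU\subseteq\R^d$ is \emph{$K$-redundant} if there is a symmetric block-diagonal matrix $B=\diag(B_1,\dots,B_n)$ with $I\preceq B\preceq KI$, called a witness, such that
\[
u_i^TB_i^{-1}u_i\ \le\ \Big(1-\frac1K\Big)\sum_{j\ne i}u_j^TB_j^{-1}u_j\qquad\text{for all }u\in\cU,\ i\in[n].
\]
\end{definition}

The property is preserved when $K$ increases. The next proposition says when it holds.

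\begin{propo}\label{prop:K}
Let $\gamma>0$ and $0<\sigma_0\le1$. In (b)--(d) assume $\sigma>0$.
\begin{enumerate}
\item[(a)] If $L\le1/(2+\gamma)$, then $\cU$ is $(1+1/\gamma)$-redundant. For independent means this hypothesis reads $n\ge(2+\gamma)\mu^2r$, and it is automatic when $\sigma\ge2+\gamma$.
\item[(b)] If, for some set $S$, the column space of $F_S$ has leverage at most $1/(2+\gamma)$ and $\sigma_r(F_S)^2\ge\sigma_0$, then $\cU$ is $\max\{1+1/\gamma,\,2/\sigma_0\}$-redundant.
\item[(c)] $\cU$ is $K$-redundant for some $K$ if and only if
\begin{equation}\label{eq:rank}
\sum_{i=1}^n\dim(\Pi_i\cE)>2\dim\cE\qquad\text{for every nonzero subspace }\cE\subseteq\R^r .
\end{equation}
For $\ell=2$ this holds for almost every $\Pi$ once $n\ge2r-1$.
\item[(d)] If three disjoint sets $S$ satisfy $\sigma_r(F_S)^2\ge\sigma_0$, then $\cU$ is $(18/\sigma_0)^{C\log r}$-redundant.
\end{enumerate}
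\end{propo}

Algorithm~\ref{alg:main} is our estimator for independent means. Its subroutines are described in Section~\ref{sec:alg}. It is given $r$ and $\delta$, but not $K$, $B$, $\mu$ or $\sigma$, nor the sets in Proposition~\ref{prop:K}. Put $\Lambda=\log(\ell n)\log(3/\delta)$.

\begin{algorithm}[t]
\caption{Estimating a mixture with independent means}\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: $2N$ samples, $r$, $\delta$. Let $\bar x$ and $S_2$ be the averages of $x$ and $xx^T$ over the first $N$.
\STATE $\hM\leftarrow\textsc{SchurFill}(\Off(S_2),\eta,N)$, where $\eta=C\big(\sqrt{n\Lambda/N}+(n+r)\Lambda/N\big)$. Let $\hU$ and $\hS$ hold the top $r$ eigenvectors and eigenvalues of $\hM$.
\STATE Among the $d\times r$ matrices $\widetilde U$ with $\hU^T\widetilde U=I$ and $\|\widetilde U\|\le2$, minimize $\max_i\|\widetilde U_i\|$ to within a factor $2$ (a convex program). Put $A=\widetilde U\hS^{-1/2}$.
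\STATE Split the other $N$ samples into $\lceil C\log(3/\delta)\rceil$ equal groups, discarding any remainder. For each group compute $\hG_0,\dots,\hG_r$ from \eqref{eq:stat} and a list $(\hat y_1,\dots,\hat y_r)$ from \eqref{eq:diag}.
\STATE Keep a list that is the centre of a smallest ball containing more than half of the lists. The distance between lists is $\max_q\|\hat y_q-\hat y'_q\|$, minimized over relabellings.
\STATE Output $\hpi_q=\hU(\hat y_q+\hU^T\bar x)$ and $\hw_q=\|A^T\hpi_q\|^{-2}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Finite sample bound]\label{thm:main}
Suppose that $\sigma>0$ and that $\cU$ is $K$-redundant. Let $\eps,\delta\in(0,1)$ and
\begin{equation}\label{eq:N}
N\ \ge\ \frac{CK^C\Lambda}{\eps^2}\left[\frac n\sigma+\frac n{\sigma^2}+\mu^2r^8\,\frac{D^2}{\sigma^2}\Big(1+\frac1\sigma\Big)^2\right].
\end{equation}
Algorithm~\ref{alg:main} runs in time $\mathrm{poly}(N,n,\ell)$. With probability at least $1-\delta$ its output satisfies, after relabelling,
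\begin{equation}\label{eq:goal}
|\hw_q-w_q|\le\eps w_q\qquad\text{and}\qquad\|\hpi_q-\pi_q\|\le\eps\sqrt{\sigma/w_q}\qquad\text{for all }q\in[r].
\end{equation}
In particular this holds with $K=1+1/\gamma$ whenever $n\ge(2+\gamma)\mu^2r$.
\end{theorem}

Since $\mu^2r\ge1$, the first condition in \eqref{eq:jo} implies ours with $K=2$. Since $\mu^2\le n/r$ always, the factor $\mu^2$ in \eqref{eq:N} imposes no incoherence assumption. By Proposition~\ref{prop:K}(c), the estimator is consistent for every mixture with independent means that satisfies \eqref{eq:rank}.

The next theorem drops linear independence and judges each component separately. For $t\ge1$ put
\[
s_q=w_q\cdot\operatorname{dist}\big(\pi_q^{\otimes t},\ \operatorname{span}\{\pi_p^{\otimes t}:p\ne q\}\big)^2 .
\]
Thus $s_q>0$ exactly when a polynomial of degree at most $t$ vanishes at all the means except $\pi_q$. For $t=1$ we have $s_q\ge\sigma$.

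\begin{theorem}[Dependent means]\label{thm:dep}
Suppose that $\cU$ is $K$-redundant and that $\|u\|\le2K\|u_{S^c}\|$ for all $u\in\cU$ and $|S|\le2t$. Given $t$, $K$ and $s,\eps,\delta\in(0,1)$, one can compute a list of at most $(\ell n)^t$ pairs $(\hw,\hpi)$, using
\[
(K\ell n)^{O(t)}\,\mathrm{poly}(1/s,1/\eps)\log(3/\delta)
\]
samples and operations, such that the following holds with probability at least $1-\delta$. Every $q$ with $s_q\ge s$ has a pair with $|\hw-w_q|\le\eps w_q$ and $\|\hpi-\pi_q\|\le\eps$. If $s_q\ge s$ for all $q$, the list consists of exactly one such pair for each component.
\end{theorem}

If $L\le1/(2t+\gamma)$, both hypotheses hold with $K=1+2t/\gamma$, because $\|u_S\|^2\le2tL\|u\|^2$. For $t=1$ the second follows from the first (Lemma~\ref{lem:red}). The number of components is not an input and may exceed $\ell n$. We now show that the thresholds cannot be moved.

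\begin{theorem}[Lower bounds]\label{thm:lower}
All mixtures below have $\ell=2$.
\begin{enumerate}
\item[(a)] Let $r\ge2$, $n\ge3r-3$ and $\gamma\in[0,1]$. There are two mixtures with $n=(2+\gamma)\mu^2r$ and $\sigma\ge c/r^2$ such that achieving \eqref{eq:goal} on both, with $\eps=1/10$ and probability $0.9$, takes at least $c/\gamma$ samples. For $\gamma=0$ it is impossible.
\item[(b)] For every $t\ge1$ there are two mixtures of $t+1$ components, with $L=1/(2t)$ and all $s_q>0$, that share no component and define the same distribution.
\item[(c)] Let $n\ge6$ be even, $0<\sigma\le n/100$ and $\eps\le1/20$. Achieving \eqref{eq:goal} with probability $0.9$ on all mixtures with $r=2$, $\sigma_2(M_2)=\sigma$, $\mu\le1$ and $D^2\le7\sigma$ takes at least $c\,\eps^{-2}(n/\sigma+n/\sigma^2+1/\sigma^3)$ samples.
\end{enumerate}
\end{theorem}

On the class in (c) we may take $K=2$, and \eqref{eq:N} exceeds the lower bound only by a factor $C\Lambda$.

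To obtain a probability distribution, fix $\zeta\in(0,1)$ and put $\beta=\zeta/(12n)$. Normalize the weights $\hw_q$ to sum to one. Project each $\hpi_{q,i}$ onto the simplex and mix it with the uniform distribution, giving the latter weight $\beta$. Let $\widehat X$ be drawn from the resulting mixture and $X$ from the true one.

\begin{coro}[KL-divergence bound]\label{cor:kl}
If \eqref{eq:goal} holds with $\eps=\zeta/(9n\sqrt\ell)$, then $D_{\rm KL}(X\|\widehat X)\le\zeta$.
\end{coro}

\begin{coro}[Clustering bound]\label{cor:cluster}
If \eqref{eq:goal} holds with $\eps=1/8$, then assigning a new sample to the nearest $\hpi_q$ errs with probability at most $r\exp(-\sigma/(8w_{\max}))$.
\end{coro}

\section{Algorithm}\label{sec:alg}

We now describe the parts of Algorithm~\ref{alg:main} and state a guarantee for each. From here on, $a\lesssim b$ means $a\le CK^Cb$.

The first task is to recover the diagonal blocks of a matrix $M$ whose column space is redundant. Each block row of $M$ is a linear function of the others, so every diagonal block has Schur complement zero. Algorithm~\ref{alg:schur} enforces these $n$ equations repeatedly. The imaginary terms keep the matrices invertible, and the conjugation keeps their imaginary parts positive.

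\begin{algorithm}[t]
\caption{\textsc{SchurFill}: completing the diagonal blocks}\label{alg:schur}
\begin{algorithmic}[1]
\STATE Input: a real symmetric $Y$ with zero diagonal blocks, $\eta>0$, and $T$. Set $Z_i^{(0)}=\ii I_\ell$.
\FOR{$\tau=0$ to $T-1$}
\STATE $X\leftarrow Y+\diag(Z_1^{(\tau)},\dots,Z_n^{(\tau)})+\ii\eta I$
\STATE $Z_i^{(\tau+1)}\leftarrow\big(Y_{i,-i}\,(X_{-i,-i})^{-1}\,Y_{-i,i}\big)^*+\ii\eta I_\ell$ for all $i\in[n]$
\ENDFOR
\STATE Output $\hM=Y+\diag(\Re Z_1^{(T)},\dots,\Re Z_n^{(T)})$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Matrix completion]\label{thm:schur}
Let $M$ be real symmetric with $\|M_{ii}\|\le1$, and let its column space be $K$-redundant with witness $B$. If $\|Y-\Off(M)\|\le\eta$, then Algorithm~\ref{alg:schur} is well defined and
\[
\|\hM-M\|\le\|B\|\,\big(2K\eta+e^{-T/K}\big).
\]
\end{theorem}

The bound involves neither the rank nor the eigenvalues of $M$, and it holds at every noise level. On the first half of the sample it gives the following.

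\begin{lemma}\label{lem:first}
Suppose that $\sigma>0$ and $\cU$ is $K$-redundant. Put $\eps_0^2=(n\Lambda/N)(1/\sigma+1/\sigma^2)$ and assume $\eps_0\le cK^{-C}$. With probability at least $1-\delta/2$:
\begin{enumerate}
\item[(a)] $\|(I-\hU\hU^T)F\|\lesssim\eps_0\sqrt\sigma$, and the column space $\cV$ of $\hU$ is $2K$-redundant;
\item[(b)] $|\sigma_j(A^TF)-1|\lesssim\eps_0$ for all $j$, $\|A\|\le C/\sqrt\sigma$, and $\max_i\|A_i\|\le C\sqrt{L/\sigma}$;
\item[(c)] $\|\pi_q-\bar x\|\le2D$ for all $q$.
\end{enumerate}
\end{lemma}

Next we build statistics in which no coordinate is repeated. For $k\in[n]$ let $\Theta^k$ be the orthogonal projector onto $\{h\in\cV^\perp:h_k=0\}$, and let $\Theta^0$ project onto $\cV^\perp$. For $0\le k\le n$ let $H^k$ be the $d\times d$ matrix whose block row $i$ is $(\Theta^k_{ii})^{-1}\Theta^k_{i}$ for $i\ne k$, and zero for $i=k$. Put $A^0=A$, and $A^k=A-(H^0_k)^TA_k$ for $k\in[n]$. Define
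\begin{equation}\label{eq:stat}
Q_k(x)=(A^k)^Txx^TA^k-\sum_{i=1}^n(A^k_i)^Tx_i\,(H^kx)_i^TA^k_i,\qquad
\cT(x)=\sum_{k=1}^nQ_k(x)\otimes\hU_k^T(x_k-\bar x_k).
\end{equation}
The $r\times r$ matrix $Q_k(x)$ is multilinear in the blocks of $x$, does not involve $x_k$, and equals $A^Txx^TA$ for $x\in\cV$. For a group of samples, $\hG_0$ is the symmetric part of the average of $Q_0(x)$. For $j\in[r]$, $\hG_j$ is the symmetric part of the average of the $j$-th slice of $\cT(x)$ along its last mode.

Let $w'_p$ be the frequency of type $p$ in the group, and put $V=A^T\Pi\diag(w')^{1/2}$ and $y_p=\hU^T(\pi_p-\bar x)$. The statistics estimate
\begin{equation}\label{eq:G}
G_0=VV^T,\qquad G_j=V\diag(y_{1j},\dots,y_{rj})V^T .
\end{equation}
We measure their error by $\mathrm{err}^2=D^2\|\hG_0-G_0\|_F^2+\sum_{j=1}^r\|\hG_j-G_j\|_F^2$.

\begin{theorem}[Third moment]\label{thm:third}
Condition on a first half of the sample for which Lemma~\ref{lem:first} holds, and on types in the group for which $w'_p\le2w_p$ for all $p$. Then
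\[
\E\,\mathrm{err}^2\ \lesssim\ \frac\Lambda N\,\mu^2r^4\,\frac{D^2}\sigma\Big(1+\frac1\sigma\Big)^2 .
\]
\end{theorem}

Finally we diagonalize. Put $\widetilde G_j=\hG_0^{-1/2}\hG_j\hG_0^{-1/2}$ and draw $\theta\sim\mathcal N(0,I_r)$. Let $v_1,\dots,v_r$ be orthonormal eigenvectors of $\sum_j\theta_j\widetilde G_j$, and set
\begin{equation}\label{eq:diag}
\hat y_q=\big(v_q^T\widetilde G_1v_q,\ \dots,\ v_q^T\widetilde G_rv_q\big).
\end{equation}
If a step is undefined, for instance because $\hG_0\not\succ0$, it returns an arbitrary answer.

\begin{lemma}\label{lem:diag}
Suppose that the singular values of $V$ lie in $[1/2,2]$, that $\|y_p\|\le2D$ for all $p$, and that $\mathrm{err}\le D/8$. With probability at least $0.9$ over $\theta$, after relabelling, $\max_q\|\hat y_q-y_q\|\le Cr^2\,\mathrm{err}$.
\end{lemma}

\section{Applications in Crowdsourcing}

In the Dawid--Skene model the coordinates are workers, the types are true labels, and $\Pi_i$ is the confusion matrix of worker $i$. Zhang et al.\ \cite{ZCZJ16} split the workers into three groups, each of full rank. With specialized workers no such split may exist.

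For example, take five workers and eleven labels: a default label $0$, and one label for each set $S$ of three workers. On label $S$, worker $i$ answers $S$ if $i\in S$ and $0$ otherwise. On label $0$ everyone answers $0$. Each answer is then replaced by a uniformly random one with probability $1/2$. In any split into two or more groups, some group has at most two workers, so it cannot tell some $S$ from $0$. Yet \eqref{eq:rank} holds. Indeed, the functionals $\sum_qv_q$ and $v_S$ form a basis of the dual of $\R^{11}$, and each lies in the row space of at least three of the $\Pi_i$. Choosing $\dim\cE$ of them that are independent on $\cE$ gives $\sum_i\dim(\Pi_i\cE)\ge3\dim\cE$. So Theorem~\ref{thm:main} applies.

Incoherence can also be destroyed by adding one expert to a crowd of weak workers. By Proposition~\ref{prop:K}(b), our guarantee stays polynomial when arbitrary workers are added.

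For equally likely labels, Corollary~\ref{cor:cluster} gives error probability $re^{-r\sigma/8}$, the form asked for in \cite{JO14}. Exponential rates are known under other hypotheses, with sharper exponents \cite{ZCZJ16,LG25}. What is new here is the class of crowds covered.

\section{Conclusion}

A mixture with independent means can be estimated in polynomial time when $n\ge(2+\gamma)\mu^2r$, and the constant $2$ is best possible. The same is true when the bound holds only after an unknown, polynomially conditioned rescaling of the blocks. For dependent means isolated in degree $t$, the sharp leverage threshold is $1/(2t)$.

Several gaps remain. We have not optimized the factors $r^8$ and $K^C$ in \eqref{eq:N}, and our matching lower bound is for two components only. For three hidden views, Proposition~\ref{prop:K}(d) is polynomial when $\sigma_0$ is a constant but only quasi-polynomial in general. The list in Theorem~\ref{thm:dep} may contain spurious entries when some $s_q$ are small. Finally, we do not know whether a lower bound on $\sigma$ alone allows density estimation in polynomial time.

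\appendix
\section*{Appendix}
\section{Proofs}

We prove the results of Section~\ref{sec:alg} first and the main results afterwards. For a witness $B$ write $|u|^2=u^TB^{-1}u$, and likewise for subvectors. Redundancy is equivalent to
\begin{equation}\label{eq:lam}
|u_i|^2\le\lambda_K|u|^2\quad\text{for all }u\in\cU,\ i\in[n],\qquad\text{where }\lambda_K=\frac12-\frac1{4K-2}.
\end{equation}

\begin{lemma}\label{lem:red}
\begin{enumerate}
\item[(i)] If $\cU$ is $K$-redundant, then $\|u\|\le2K\|u_{S^c}\|$ for $u\in\cU$ and $|S|\le2$.
\item[(ii)] If $\|u\|\le b\|u_{S^c}\|$ on $\cU$, then for each $y$ there is $h\perp\cU$ with $h_S=y$ and $\|h\|\le b\|y\|$.
\item[(iii)] If $\sigma>0$, the column space of $F$ is $K$-redundant, and $\|F'-F\|\le\sqrt\sigma/(100K^{3/2})$, then $F'$ has rank $r$ and its column space is $2K$-redundant.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $|S|=2$. Adding the defining inequalities for its two elements gives $|u_S|^2\le2(K-1)|u_{S^c}|^2$. Hence $\|u\|^2\le K|u|^2\le2K^2\|u_{S^c}\|^2$.

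(ii) We have $\|u_S\|^2\le(1-b^{-2})\|u\|^2$ on $\cU$. So the projector $P$ onto $\cU^\perp$ satisfies $P_{SS}\succeq b^{-2}I$. Take $h=(P_S)^TP_{SS}^{-1}y$, whose squared norm is $y^TP_{SS}^{-1}y$.

(iii) Let $u=Fv\neq0$, $u'=F'v$ and $a=1/(100K)$. Then $|u'-u|\le\|F'-F\|\sqrt{K/\sigma}\,|u|\le a|u|$. Therefore $|u'_i|/|u'|\le(\sqrt{\lambda_K}+a)/(1-a)\le\sqrt{\lambda_K}+2a$. The square of this is at most $\lambda_K+3a\le\lambda_K+1/(8K)\le\lambda_{2K}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:schur}}

For a real matrix $P\succeq0$ define the disc
\[
\DD(P)=\big\{Z:\ |a^*(Z-\ii P)b|^2\le(a^*Pa)(b^*Pb)\text{ for all complex vectors }a,b\big\}.
\]
By Cauchy--Schwarz, $\DD(P)+\DD(P')\subseteq\DD(P+P')$ and $0\in\DD(P)$. Hence $\DD(P)$ grows with $P$. If $Z\in\DD(P)$, then $-Z^*\in\DD(P)$, $\Im Z\succeq0$ and $\|\Re Z\|\le\|P\|$. For $P\succ0$, membership means $(Z-\ii P)^*P^{-1}(Z-\ii P)\preceq P$. Expanding gives
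\begin{equation}\label{eq:disc}
Z\in\DD(P)\iff Z^*P^{-1}Z\preceq2\Im Z .
\end{equation}

\begin{lemma}\label{lem:sc}
Let $M$ be real symmetric, $P\succ0$, and $\Gamma\in\DD(P)$ with $\Im\Gamma\succ0$. Let $J$ be a real $\ell\times d$ matrix with $JM=0$ whose $i$-th block is $I_\ell$. Put $X=M+\Gamma$. Then $X_{-i,-i}$ is invertible and
\[
\mathsf S:=X_{ii}-X_{i,-i}(X_{-i,-i})^{-1}X_{-i,i}\ \in\ \DD(JPJ^T).
\]
\end{lemma}

\begin{proof}
Invertibility holds because $\Im X_{-i,-i}\succ0$. Given $b\in\mathbb C^\ell$, define $z$ by $z_i=b$ and $z_{-i}=-(X_{-i,-i})^{-1}X_{-i,i}b$. Then $Xz$ equals $\mathsf Sb$ in block $i$ and vanishes elsewhere. So $\mathsf Sb=JXz=J\Gamma z$ and $b^*\mathsf Sb=z^*Xz$. By \eqref{eq:disc} and the inequality $J^T(JPJ^T)^{-1}J\preceq P^{-1}$,
\[
2b^*(\Im\mathsf S)b=2z^*(\Im\Gamma)z\ \ge\ (\Gamma z)^*P^{-1}(\Gamma z)\ \ge\ (\mathsf Sb)^*(JPJ^T)^{-1}(\mathsf Sb).
\]
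Now apply \eqref{eq:disc} again.
\end{proof}

Put $\rho=1-1/K$, $E=Y-\Off(M)$ and $\Delta_i^{(\tau)}=Z_i^{(\tau)}-M_{ii}$. We claim that
\[
\Delta_i^{(\tau)}\in\DD(b_\tau B_i)\ \text{ for all }i,\qquad\text{where }b_0=1,\quad b_{\tau+1}=\rho b_\tau+(1+\rho)\eta .
\]
For $\tau=0$ this holds because $\ii I-M_{ii}\in\DD(I)$.

Assume the claim for $\tau$ and fix $i$. On the column space of $M$, redundancy makes $u_i$ a linear function of $u_{-i}$, of norm at most $\sqrt\rho$ with respect to $|\cdot|$. Extend this function by zero on the orthogonal complement for the corresponding inner product. We obtain a matrix $R$ with $RB_{-i,-i}R^T\preceq\rho B_i$ such that $Ju=u_i-Ru_{-i}$ satisfies $JM=0$. Let
\[
\Gamma=E+\ii\eta I+\diag\big(\Delta_j^{(\tau)}1_{j\ne i}\big)_j,\qquad P=\eta I+b_\tau\diag\big(B_j1_{j\ne i}\big)_j .
\]
Since $E+\ii\eta I\in\DD(\eta I)$, we have $\Gamma\in\DD(P)$. Also $\Im\Gamma\succeq\eta I$. The matrix $M+\Gamma$ agrees with the algorithm's $X$ except in block $(i,i)$, where it equals $M_{ii}+\ii\eta I$. So its Schur complement satisfies $-\mathsf S^*=\Delta_i^{(\tau+1)}$. Moreover
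\[
JPJ^T=\eta I+R(\eta I+b_\tau B_{-i,-i})R^T\preceq\big(\eta+\rho(\eta+b_\tau)\big)B_i=b_{\tau+1}B_i .
\]
Lemma~\ref{lem:sc} now gives the claim for $\tau+1$.

The iterates are complex symmetric, so $\hM$ is real symmetric. Solving the recursion gives $b_T\le\rho^T+(2K-1)\eta$. Hence $\|\hM-M\|\le\eta+b_T\|B\|\le\|B\|(2K\eta+e^{-T/K})$. \qed

\subsection{Proof of Theorem~\ref{thm:third}}

Write $z_p=A^T\pi_p$, $g_p=(I-\hU\hU^T)\pi_p$ and $\alpha=\sqrt{L/\sigma}$. Lemma~\ref{lem:first} gives $\|z_p\|\lesssim w_p^{-1/2}$ and $\|g_p\|\lesssim\eps_0\sqrt{\sigma/w_p}$. Let $\E_p$ and $\Var_p$ refer to a sample of type $p$. The variance of an array is the sum of the variances of its entries. Given the type, $\xi=x-\pi_p$ has independent centered blocks and covariance at most $I$.

\paragraph{The matrices $H^k$ and $A^k$.} Let $i\ne k$ and $y\in\R^\ell$. Parts (i) and (ii) of Lemma~\ref{lem:red}, applied to $\cV$, give $h$ in the range of $\Theta^k$ with $h_i=y$ and $\|h\|\le4K\|y\|$. Hence
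\[
\|y\|^2=h^T(\Theta^k_i)^Ty\le4K\|y\|\,(y^T\Theta^k_{ii}y)^{1/2}.
\]
So $\Theta^k_{ii}\succeq(4K)^{-2}I$, the matrix $H^k$ is well defined, and $\|H^k\|\lesssim1$. By construction $H^k\cV=0$, $H^k_{ii}=I$ for $i\ne k$, and block column $k$ of $H^k$ is zero. Also $A^k_k=0$, the columns of $A^k-A$ are orthogonal to $\cV$, and $\|A^k-A\|\lesssim\alpha$. Thus
\[
\max_i\|A^k_i\|\lesssim\alpha,\qquad\|A^k\|^2\lesssim1/\sigma,\qquad\|A^k\|_F^2\lesssim r/\sigma .
\]
Let $a,b$ be columns of $A^k$. The corresponding entry of $Q_k(x)$ is $x^TRx$, where
\[
R=ab^T-\Delta H^k,\qquad\Delta=\diag(a_1b_1^T,\dots,a_nb_n^T).
\]
The diagonal blocks of $R$ vanish, as do its block row and block column $k$. So $Q_k$ is multilinear and free of $x_k$, and $\E_pQ_k(x)=Q_k(\pi_p)$.

\paragraph{Bias of $Q_k$.} We have $(A^k)^T\pi_p=z_p+(A^k-A)^Tg_p$. The last term has norm $\lesssim\alpha\|g_p\|\lesssim w_p^{-1/2}$. Since $H^k\pi_p=H^kg_p$ and $\|\pi_{p,i}\|\le1$, the sum subtracted in \eqref{eq:stat}, evaluated at $\pi_p$, has Frobenius norm at most
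\[
\sum_i\|A^k_i\|_F\,\|A^k_i\|\,\|(H^kg_p)_i\|\lesssim\alpha\sqrt{r/\sigma}\,\|g_p\| .
\]
Therefore, for every $k$,
\begin{equation}\label{eq:bias}
\|Q_k(\pi_p)-z_pz_p^T\|_F\lesssim\beta_p:=\sqrt L\,\eps_0\Big(\frac1{w_p}+\sqrt{\frac r{\sigma w_p}}\Big).
\end{equation}

\paragraph{Variance of $Q_k$.} The terms of $x^TRx$ that involve different sets of blocks of $\xi$ are uncorrelated. Hence $\Var_p(x^TRx)\le\|(R+R^T)\pi_p\|^2+2\|R\|_F^2$, where
\[
(R+R^T)\pi_p=a\,(b^T\pi_p)+b\,(a^T\pi_p)-\Delta H^kg_p-(H^k)^T\Delta^T\pi_p .
\]
Sum the squared norms over all pairs of columns $a,b$. The first two terms contribute $\lesssim r/(\sigma w_p)$. The third contributes at most $\|A^k\|_F^2\|A^k\|^2\|H^kg_p\|^2\lesssim r/(\sigma w_p)$. For the fourth, $\|\Delta^T\pi_p\|^2\le\sum_i\|a_i\|^2\|b_i\|^2=\|\Delta\|_F^2\le\|a\|^2\|b\|^2$. So the fourth term and $\|R\|_F^2$ each contribute $\lesssim r^2/\sigma^2$. Thus
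\begin{equation}\label{eq:var}
\Var_pQ_k\lesssim\nu_p:=\frac r{\sigma w_p}+\frac{r^2}{\sigma^2},\qquad\text{and, by \eqref{eq:bias},}\qquad\E_p\|Q_k\|_F^2\lesssim\nu_p+w_p^{-2}.
\end{equation}

\paragraph{The cubic statistic.} Put $c_k=\hU_k^T(\pi_{p,k}-\bar x_k)$ and $\zeta_k=\hU_k^T\xi_k$, so that
\[
\cT=\sum_kQ_k\otimes c_k+\sum_kQ_k\otimes\zeta_k .
\]
Here $\sum_kc_k=y_p$, $\sum_k\|c_k\|\le\|\hU\|_F\|\pi_p-\bar x\|\le2\sqrt rD$, and $\sum_k\E_p\|\zeta_k\|^2\le r$. The second sum has mean zero because $Q_k$ is independent of $\zeta_k$. So \eqref{eq:bias} gives
\[
\|\E_p\cT-z_pz_p^T\otimes y_p\|_F\lesssim\sqrt rD\beta_p .
\]
By the triangle inequality in $L^2$, the first sum has variance $\lesssim rD^2\nu_p$. For the second, expand $Q_k=\sum_SQ_{k,S}$, where $k\notin S$, $|S|\le2$, and $Q_{k,S}$ is linear in each $\xi_i$ with $i\in S$ and free of the other blocks. Terms $Q_{k,S}\otimes\zeta_k$ with different sets $S\cup\{k\}$ are orthogonal in $L^2$, and each such set arises at most three times. So the second sum has variance at most $3\sum_k\E_p\|Q_k\|_F^2\,\E_p\|\zeta_k\|^2$. With \eqref{eq:var},
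\[
\Var_p\cT\lesssim r(1+D^2)\nu_p+rw_p^{-2}.
\]

\paragraph{Summing over types.} Using \eqref{eq:basic} and $\sum_p\sqrt{w_p}\le\sqrt r$, we have
\[
\sum_pw_p\nu_p=r^2\Big(\frac1\sigma+\frac1{\sigma^2}\Big),\qquad\sum_p\frac1{w_p}\le\frac{rD^2}\sigma,\qquad\sum_pw_p\beta_p\le\sqrt L\,\eps_0\,r\Big(1+\frac1{\sqrt\sigma}\Big).
\]
The matrices in \eqref{eq:G} are $\sum_pw'_pz_pz_p^T$ and the slices of $\sum_pw'_pz_pz_p^T\otimes y_p$. They are symmetric, so taking symmetric parts does not increase the error. A group has at least $cN/\Lambda$ samples, which are independent given their types. Adding variance and squared bias,
\[
\E\,\mathrm{err}^2\lesssim\frac\Lambda N\,r^3(1+D^2)\Big(\frac1\sigma+\frac1{\sigma^2}\Big)+r^3D^2L\eps_0^2\Big(1+\frac1\sigma\Big).
\]
The theorem follows from $L\eps_0^2=\mu^2r(\Lambda/N)(1/\sigma+1/\sigma^2)$, $1+D^2\le D^2(1+1/\sigma)$ and $\mu^2r\ge1$. \qed

\subsection{Proof of Lemma~\ref{lem:first}}

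We use the matrix Bernstein inequality \cite{Tro12}. Let $X_j$ be independent centered $d_1\times d_2$ matrices of norm at most $b$, and let $v$ bound both $\|\sum\E X_jX_j^T\|$ and $\|\sum\E X_j^TX_j\|$. Then $\|\sum X_j\|\le C(\sqrt{v\lambda}+b\lambda)$ with probability at least $1-(d_1+d_2)e^{-\lambda}$. We take $\lambda=C\Lambda$. Each of the three events used below then fails with probability at most $\delta/6$.

Let $N_q$ count the samples of type $q$ among the first $N$, and put $\Omega=\diag(\sqrt{N_q/(Nw_q)})$. By \eqref{eq:basic}, $Nw_q\ge\Lambda/\eps_0^2$. The Chernoff bound gives $\|\Omega-I\|\le C\eps_0$, and in particular $N_q\ge\Lambda$. Condition on such types.

Let $\Xi$ be the $d\times N$ matrix whose columns are the samples minus their type means. Each column has squared norm at most $2n$ and block-diagonal covariance at most $I$. Let $J$ be the $N\times r$ matrix whose column $q$ is the indicator of type $q$ divided by $\sqrt{N_q}$. Put $\Psi=\Xi J/\sqrt N$ and $\bar F=F\Omega+\Psi$. The data matrix is $\sqrt NF\Omega J^T+\Xi$, and $J^TJ=I$. Hence
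\[
S_2=\bar M+\frac1N\,\Xi(I-JJ^T)\Xi^T=\bar M+\frac1N\,\Xi\Xi^T-\Psi\Psi^T,\qquad\text{where }\bar M=\bar F\bar F^T .
\]
Bernstein's inequality with $v=2(n+r)/N$ and $b=\sqrt{2n/(N\Lambda)}$ gives
\[
\|\Psi\|^2\le C(n+r)\Lambda/N\le C\eps_0^2\sigma .
\]
With $v=b=2n/N$ it shows that $\Xi\Xi^T/N$ is within $C(\sqrt{n\Lambda/N}+n\Lambda/N)$ of its mean, which is block diagonal. Since $\|\Off(X)\|\le2\|X\|$, we get $\|\Off(S_2)-\Off(\bar M)\|\le\eta$. Note also that $1/N\le\eta\le C\eps_0\sigma$.

Lemma~\ref{lem:red}(iii), applied to $F+\Psi\Omega^{-1}$, shows that the column space of $\bar M$ is $2K$-redundant. Also $\sigma_r(\bar M)\ge\sigma/2$, and $\bar M\preceq S_2$ gives $\|\bar M_{ii}\|\le1$. Theorem~\ref{thm:schur} and $e^{-N/2K}\le2K/N$ now yield
\[
\|\hM-\bar M\|\lesssim\eps_0\sigma .
\]
Let $P=I-\hU\hU^T$. By Weyl's inequality, $\hS\succeq(\sigma/4)I$ and $\|P\hM\|\lesssim\eps_0\sigma$. So $\|P\bar F\bar F^T\|\lesssim\eps_0\sigma$, and hence $\|P\bar F\|\lesssim\eps_0\sqrt\sigma$. Since $F=(\bar F-\Psi)\Omega^{-1}$, the same bound holds for $\|PF\|$. Applying Lemma~\ref{lem:red}(iii) to $\hU\hU^TF$ completes (a).

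Put $A'=\hU\hS^{-1/2}$. Then $A'^T\hM A'=I$, so $\|A'^T\bar MA'-I\|\lesssim\eps_0$. Thus the singular values of $A'^T\bar F$, and hence those of $A'^TF$, differ from $1$ by $\lesssim\eps_0$. Since $(\widetilde U-\hU)^T\hU=0$,
\[
\|(A-A')^TF\|=\|\hS^{-1/2}(\widetilde U-\hU)^TPF\|\lesssim\eps_0 .
\]
Let $U$ be an orthonormal basis of $\cU$. Then $\|PU\|\le\|PF\|/\sqrt\sigma\lesssim\eps_0$. So $U(\hU^TU)^{-1}$ is feasible in Step 3 and has blocks of norm at most $2\sqrt L$. This proves (b).

Finally, $\bar x$ is a convex combination of the $\pi_q$ plus $\Psi$ applied to the unit vector $(\sqrt{N_q/N})_q$. Since $\|\Psi\|\le\sqrt\sigma\le D$, (c) follows. \qed

\subsection{Proof of Lemma~\ref{lem:diag}}

We have $\hG_0\succeq I/8$. So $V'=\hG_0^{-1/2}V$ satisfies $\|V'V'^T-I\|_F\le8\,\mathrm{err}/D\le1$, and an orthogonal polar factor $O$ of $V'$ satisfies $\|V'-O\|_F\le8\,\mathrm{err}/D$. With $Y_j=\diag(y_{1j},\dots,y_{rj})$,
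\[
\sum_j\|(V'-O)Y_j\|_F^2=\sum_p\|(V'-O)e_p\|^2\|y_p\|^2\le C\,\mathrm{err}^2 .
\]
It follows that $\widetilde G_j=OY_jO^T+E_j$ with $\sum_j\|E_j\|_F^2\le C\,\mathrm{err}^2$.

By Markov's inequality, Gaussian anti-concentration and a union bound, with probability at least $0.9$ we have
\[
\Big\|\sum_j\theta_jE_j\Big\|\le C\,\mathrm{err}\qquad\text{and}\qquad|\theta^T(y_p-y_q)|\ge\frac{\|y_p-y_q\|}{Cr^2}\quad\text{for all }p,q .
\]
By Weyl's inequality we can label the $v_q$ so that the eigenvalue of $v_q$ is within $C\,\mathrm{err}$ of $\theta^Ty_q$. Let $a=O^Tv_q$. Then
\[
\sum_pa_p^2\big(\theta^T(y_p-y_q)\big)^2=\Big\|\Big(\sum_j\theta_jOY_jO^T-(\theta^Ty_q)I\Big)v_q\Big\|^2\le C\,\mathrm{err}^2 .
\]
Hence $\sum_pa_p^2\|y_p-y_q\|^2\le Cr^4\,\mathrm{err}^2$. Since $\|\hat y_q-\sum_pa_p^2y_p\|\le C\,\mathrm{err}$ and $\sum_pa_p^2=1$, Jensen's inequality finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:K}}

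Note that $\|F_i\|^2\le\sum_qw_q\|\pi_{q,i}\|^2\le1$.

(a) Take $B=I$ and use $\lambda_{1+1/\gamma}=1/(2+\gamma)$. For $u=Fv$ we have $\|u_i\|^2\le\|v\|^2\le\|u\|^2/\sigma$, so $L\le1/\sigma$.

(b) Take $B_i=I$ for $i\in S$ and $B_i=(2/\sigma_0)I$ otherwise. The inequality for $i\in S$ follows as in (a). For $i\notin S$ we have $|u_i|^2\le\sigma_0\|v\|^2/2\le|u_S|^2/2$, and $K\ge2$.

(c) Condition \eqref{eq:rank} is the same for $F$ as for $\Pi$. Suppose $\cU$ is $K$-redundant. Take a basis $u^1,\dots,u^m$ of $F\cE$ that is orthonormal for $|\cdot|$. On $F\cE$ the map $u\mapsto u_i$ has rank $\dim(F_i\cE)$ and squared norm at most $\lambda_K$. Hence $m=\sum_{i,j}|u^j_i|^2\le\lambda_K\sum_i\dim(F_i\cE)$, and \eqref{eq:rank} follows from $\lambda_K<1/2$.

For the converse, let $\alpha<1/2$ satisfy
\begin{equation}\label{eq:slack}
\alpha\sum_i\dim(F_i\cE)\ge\dim\cE+\tfrac15\qquad\text{for all }\cE\ne0 .
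\end{equation}
Under \eqref{eq:rank}, $\alpha=(r+\frac14)/(2r+1)$ will do. On positive definite $r\times r$ matrices consider
\[
\Phi(X)=\alpha\sum_i\log\det(I+F_iXF_i^T)-\log\det X .
\]
We show that $\Phi$ attains its infimum. Take a minimizing sequence, with eigenvalues $\chi_1\ge\dots\ge\chi_r$. Pass to a subsequence along which the eigenvectors converge to $o_1,\dots,o_r$. Let $J_i$ be the set of $j$ for which $F_io_j$ is not in the span of $F_io_1,\dots,F_io_{j-1}$, and let $n_j=|\{i:j\in J_i\}|$. The vectors $F_io_j$ with $j\in J_i$ are independent. Expanding the determinant in principal minors therefore gives, far along the sequence,
\[
\det(I+F_iXF_i^T)\ge c'\prod_{j\in J_i}\max(\chi_j,1)
\]
for a fixed $c'>0$. By \eqref{eq:slack}, every partial sum $\sum_{j\le m}(\alpha n_j-1)$ is at least $1/5$. Summation by parts gives
\[
\Phi(X)+O(1)\ \ge\ \sum_j(\alpha n_j-1)\log^+\chi_j+\sum_j\log^+(1/\chi_j)\ \ge\ \tfrac15\log^+\chi_1+\log^+(1/\chi_r).
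\]
So the subsequence stays in a compact set of positive definite matrices, and a minimizer $X$ exists.

Put $B_i=I+F_iXF_i^T$. Stationarity reads
\begin{equation}\label{eq:stationary}
X^{-1}=\alpha\sum_jF_j^TB_j^{-1}F_j .
\end{equation}
Also $F_i^TB_i^{-1}F_i\preceq X^{-1}$, because $G^T(I+GG^T)^{-1}G\preceq I$ for $G=F_iX^{1/2}$. Together these give $|u_i|^2\le\alpha|u|^2$ on $\cU$. By \eqref{eq:lam}, $\cU$ is $K$-redundant for $K=\max\{1+\|X\|,\,(1-\alpha)/(1-2\alpha)\}$.

Now let $\ell=2$ and $n\ge2r-1$, and let $\mathcal H=\{v:\sum_qv_q=0\}$. For almost every $\Pi$, the first rows of any $r-1$ blocks are independent on $\mathcal H$. If $\cE\subseteq\mathcal H$ has dimension $m\ge1$, at most $r-1-m$ blocks vanish on it, so the sum in \eqref{eq:rank} is at least $r+m>2m$. If $\cE\not\subseteq\mathcal H$, passing from $\cE\cap\mathcal H$ to $\cE$ adds $n\ge3$ to the left side and $2$ to the right.

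(d) Each of the three sets contributes at least $\dim\cE$ to the sum in \eqref{eq:slack}, so we may take $\alpha=2/5$. It remains to bound $\|X\|$. For $\tau\ge1$, let $X_\tau$ be $X$ with its eigenvalues at most $\tau$ replaced by zero, and let $k(\tau)$ be the rank of $X_\tau$. Put $\Gamma_i=X_\tau^{1/2}F_i^TF_iX_\tau^{1/2}/(1+\tau)$ and $\Gamma_S=\sum_{i\in S}\Gamma_i$. Multiply \eqref{eq:stationary} by $X_\tau$, take traces, and use $B_i\preceq(1+\tau)I+F_iX_\tau F_i^T$. This gives
\[
k(\tau)\ \ge\ \alpha\sum_i\tr\big(\Gamma_i(I+\Gamma_i)^{-1}\big)\ \ge\ \alpha\sum_S\tr\big(\Gamma_S(I+\Gamma_S)^{-1}\big),
\]
where $S$ runs over the three sets. Since $\Gamma_S\succeq\sigma_0X_\tau/(2\tau)$, at least $k(18\tau/\sigma_0)$ eigenvalues of $\Gamma_S$ exceed $9$. Therefore
\[
k(\tau)\ge\tfrac25\cdot3\cdot\tfrac9{10}\,k(18\tau/\sigma_0)=1.08\,k(18\tau/\sigma_0).
\]
As $k(1)\le r$, we get $\|X\|\le(18/\sigma_0)^m$ for any integer $m$ with $1.08^m>r$. \qed

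\subsection{Proof of Theorem~\ref{thm:main}}

Let $\eps_1=c\eps K^{-C}$, with $c$ small and $C$ large. With suitable constants, \eqref{eq:N} ensures that $\eps_0\le\eps_1$ and that the bound of Theorem~\ref{thm:third} is at most $\eps_1^2\sigma/r^4$. Condition on the event of Lemma~\ref{lem:first}.

The expected number of samples of any one type in a group is at least $c\log(\ell n)/\eps_0^2$, and $r\le\ell n$. So with probability at least $0.99$ we have $w'_p/w_p\in[1/2,3/2]$ for all $p$. The singular values of $V$ then lie in $[1/2,2]$. By Markov's inequality, with conditional probability at least $0.95$,
\[
\mathrm{err}\le5\eps_1\sqrt\sigma/r^2\le D/8 .
\]
By Lemma~\ref{lem:diag}, each list is therefore within distance $R=C\eps_1\sqrt\sigma$ of $(y_1,\dots,y_r)$ with probability at least $0.8$, independently of the others. By Hoeffding's inequality, more than half of the lists are this close with probability at least $1-\delta/2$. The ball chosen in Step 5 then has radius at most $2R$ and contains one of them. So its centre is within $3R$ of the truth.

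Since $\hpi_q-\pi_q=\hU(\hat y_q-y_q)-(I-\hU\hU^T)\pi_q$, Lemma~\ref{lem:first}(a) gives $\|\hpi_q-\pi_q\|\lesssim\eps_1\sqrt{\sigma/w_q}$. By Lemma~\ref{lem:first}(b),
\[
\big|\sqrt{w_q}\,\|A^T\hpi_q\|-1\big|\le\big|\|A^TFe_q\|-1\big|+\sqrt{w_q}\,\|A\|\,\|\hpi_q-\pi_q\|\lesssim\eps_1 .
\]
These two bounds give \eqref{eq:goal}.

The convex program in Step 3 has the strictly feasible point $\hU$ and optimum at least $n^{-1/2}$, so the ellipsoid method solves it to within a factor $2$ in polynomial time. The distances in Step 5 are computed by bipartite matching. All other steps are linear algebra on arrays of polynomial size. \qed

\subsection{Proof of Theorem~\ref{thm:dep}}

Let $m=d^t$ and $f_p=\sqrt{w_p}\,\pi_p^{\otimes t}\in\R^m$, and let $\pi_p(k)$ be the $k$-th entry of $\pi_p$. In this proof
\[
G_0=\sum_pf_pf_p^T,\qquad G_k=\sum_p\pi_p(k)f_pf_p^T\quad(k\in[d]).
\]
We use the parameters
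\[
h=(\eps s)^2(Cd)^{-Ct},\qquad\lambda=sh^2(Cd)^{-Ct},\qquad\nu=\lambda h/4,
\]
with $C$ large enough for the inequalities below.

\paragraph{Step 1: estimating the moments.} Call a product of entries of $x$ from distinct blocks a multilinear monomial. Its expectation is the $w$-average of its values at the $\pi_p$. With $O(t\log(d/\delta)/\zeta^2)$ samples we estimate all such expectations of degree at most $2t+1$ to within $\zeta$, with probability at least $1-\delta$. The rest of the procedure is deterministic.

Theorem~\ref{thm:schur}, with $\eta=d\zeta$ and $T=\lceil K\log(1/\eta)\rceil$, gives $\|\hM-M_2\|\le\eta':=3K^2d\zeta$. So $H=\hM+2\eta'I$ lies between $M_2+\eta'I$ and $M_2+3\eta'I$. For a standard basis vector $e$ and $|S|\le2t$, let $e^S$ minimize $(b-e)^TH(b-e)$ subject to $b_S=0$. By Lemma~\ref{lem:red}(ii) the minimum is at most $12K^2\eta'$. Hence
\[
\|e^S\|\le5K,\qquad\sum_pw_p\,|(e^S-e)^T\pi_p|\le4K\sqrt{\eta'} .
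\]
An entry of $G_0$ or $G_k$ is the $w$-average of a product of at most $2t+1$ factors $e^T\pi_p$. Process the factors one at a time, keeping the processed part as a linear combination of multilinear monomials. To multiply a monomial on the blocks $S$ by the next factor $e^T\pi$, replace that factor by $(e^S)^T\pi$ and expand. Each round multiplies the sum of the absolute coefficients by at most $5K\sqrt d$. It changes the average by at most $4K\sqrt{\eta'}$ times that sum, because all entries of the $\pi_p$ lie in $[0,1]$.

At the end, substitute the estimated expectations and symmetrize. We obtain matrices with $\|\hG_k-G_k\|\le(Kd)^{O(t)}\sqrt\zeta$ for $0\le k\le d$. Choose $\zeta$ so that this is at most $\nu$.

\paragraph{Step 2: approximate joint eigenvectors.} Put $A=(\hG_0+\lambda I)^{-1/2}$ and $X_k=A\hG_kA$. Suppose $s_q\ge s$. There is a vector $a$ with $a^Tf_q=1$, $a^Tf_p=0$ for $p\ne q$, and $\|a\|^2\le1/s$. It satisfies $G_ka=\pi_q(k)G_0a$. The vector $A^{-1}a$ has norm at least $1$; let $u$ be its normalization. Then
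\begin{equation}\label{eq:res}
\|(X_k-\pi_q(k)I)u\|\le\big\|A\big(\hG_k-\pi_q(k)(\hG_0+\lambda I)\big)a\big\|\le3\sqrt{\lambda/s}\le h/(8d^2).
\end{equation}

\paragraph{Step 3: finding the eigenvalues.} The $X_k$ need not commute, so we search one entry at a time. For each shift $jh/(2d)$ with $0\le j<2d$, cut the real line into intervals of length $h$ with that shift. For intervals $I_1,\dots,I_k$ let $P_1,\dots,P_k$ be the corresponding spectral projectors of $X_1,\dots,X_k$. Build such sequences for $k=1,\dots,d$, keeping only those with $\|P_k\cdots P_1\|_F\ge1/2$. For each $k$ the squares of these norms sum to $m$ over all sequences, so at most $4m$ are kept. Each complete sequence gives a candidate $y\in\R^d$, the vector of its midpoints.

Fix $q$ with $s_q\ge s$. Each entry $\pi_q(k)$ is at distance less than $h/(4d)$ from an endpoint for at most one shift. So for some shift this happens for no $k$. For that shift take $I_k\ni\pi_q(k)$. By \eqref{eq:res}, $\|(I-P_k)u\|\le1/(2d)$. Telescoping gives $\|P_k\cdots P_1u\|\ge1/2$ for all $k$. Hence some candidate has $\|y-\pi_q\|_\infty\le h/2$.

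\paragraph{Step 4: pruning.} Keep a candidate $y$ only if $\sum_ky(k)\ge1/2$ and some unit vector $v$ has $\sum_k\|(X_k-y(k)I)v\|^2\le dh^2$. The second test is an eigenvalue computation. The candidate just found passes both. If $y,y'$ pass with vectors $v,v'$, the symmetry of the $X_k$ gives
\[
\|y-y'\|\,|v^Tv'|\le2\sqrt d\,h .
\]
Output a maximal set of passing candidates at mutual distance at least $h'=4m\sqrt d\,h$. Their vectors $v$ have inner products at most $1/(2m)$ in absolute value. Any $m+1$ of them would have a nonsingular Gram matrix, so there are at most $m$. Each $q$ with $s_q\ge s$ has an output $\hpi$ with $\|\hpi-\pi_q\|\le2h'\le\eps$.

\paragraph{Step 5: weights.} Put $\lambda'=\eps s/20$ and $A'=(\hG_0+\lambda'I)^{-1/2}$, and set $\hw=\|A'\hpi^{\otimes t}\|^{-2}$. Since $\hG_0+\lambda'I\succeq f_qf_q^T$, we have $\|A'f_q\|\le1$. By Cauchy--Schwarz,
\[
1=(a^Tf_q)^2\le(1+2\lambda'/s)\,\|A'f_q\|^2 .
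\]
The map $y\mapsto y^{\otimes t}$ is $t(2\sqrt n)^t$-Lipschitz on the ball of radius $2\sqrt n$. So $\|A'(\hpi^{\otimes t}-\pi_q^{\otimes t})\|\le\eps/10$ by the choice of $h$. Hence $\big|\sqrt{w_q/\hw}-1\big|\le\eps/5$, which gives $|\hw-w_q|\le\eps w_q$.

\paragraph{The last assertion.} Suppose all $s_q\ge s$, and let $\mathsf F=[f_1\cdots f_r]$. The vectors $a$ of Step 2 form a left inverse of $\mathsf F$, so $r\le m$ and $\sigma_r(\mathsf F)^2\ge s/m$. Since $G_0\preceq\hG_0+\lambda I\preceq G_0+2\lambda I$, the matrix $A\mathsf F$ has norm at most $1$ and is within $2\lambda m/s$ of a matrix $O$ with orthonormal columns. Therefore
\[
\big\|X_k-O\diag(\pi_1(k),\dots,\pi_r(k))O^T\big\|\le2\nu/\lambda+4\lambda m/s\le h .
\]
The subtracted matrices commute, and their joint eigenvalues are the $\pi_q$ and possibly $0$. So every passing candidate is within $2\sqrt d\,h$ of one of these points, and the test on $\sum_ky(k)$ excludes $0$. Two candidates this close to the same $\pi_q$ are less than $h'$ apart, so there are at most $r$ outputs. Finally, $\|\pi_p^{\otimes t}-\pi_q^{\otimes t}\|\ge\sqrt s$ for $p\neq q$ forces $\|\pi_p-\pi_q\|>4h'$. So distinct components have distinct outputs. \qed

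\subsection{Proof of Theorem~\ref{thm:lower}}

Identify the alphabet with $\{\pm1\}$. Let $\pi(h)$ encode the product distribution with mean vector $h\in[-1,1]^n$. For $u=\sum_qv_q\pi(h^q)$,
\begin{equation}\label{eq:bin}
2\|u_i\|^2=\Big(\sum_qv_q\Big)^2+\Big(\sum_qv_qh^q_i\Big)^2 .
\end{equation}
For $0\le b\le\log2$, let $z$ equal $e^b$ with probability $(1-\tanh b)/2$ and $-e^{-b}$ otherwise. Let $P_{h,b}$ be the two-component mixture with random mean vector $zh$. The moments of $z$ are
\[
m_j(b)=\frac{e^{(j-1)b}+(-1)^je^{-(j-1)b}}{2\cosh b}.
\]
So $m_1=0$, $m_2=1$ and $|m_j(b)-m_j(0)|\le e^{(j-1)b}-1\le4^jb$. This mixture has $\sigma=\|h\|^2/2$, $L=\|h\|_\infty^2/\|h\|^2$ and $D^2=4\sigma\cosh^2b\le7\sigma$.

If $\|h\|^2\le1/2$, the density of $P_{h,0}$ with respect to the uniform measure is at least $\prod_i\sqrt{1-h_i^2}\ge1/2$, by the AM--GM inequality. Parseval's identity then gives
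\begin{equation}\label{eq:chi}
D_{\rm KL}(P_{h,b}\|P_{h,0})\le\chi^2(P_{h,b}\|P_{h,0})\le2b^2\sum_{|S|\ge3}\ \prod_{i\in S}16h_i^2 .
\end{equation}
If no output satisfies \eqref{eq:goal} for both of two mixtures, then by Pinsker's inequality, success probability $0.9$ on both requires at least $c/D_{\rm KL}$ samples.

(a) Take $h=(1,1,\sqrt\gamma,0,\dots,0)/4$ and $b\in\{0,\log2\}$, and give $P_{h,b}$ total weight $2/r$. Add $r-2$ components of weight $1/r$, each with mean $1/4$ on its own three new coordinates and $0$ elsewhere. By \eqref{eq:bin}, both mixtures have $L=1/(2+\gamma)$, attained at the difference of the first two means.

Also by \eqref{eq:bin}, the quantities $|\sum_qv_q|$, $|e^bv_1-e^{-b}v_2|$ and $\|(v_3,\dots,v_r)\|$ are all at most $C\|\Pi v\|$. Hence $\|v\|^2\le Cr\|\Pi v\|^2$ and $\sigma\ge c/r^2$.

The smallest weight is $1/r$ in one mixture and $0.4/r$ in the other, so no output serves both. By \eqref{eq:chi} and convexity, their divergence is at most $C\gamma$.

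(b) This is the classical example for binomial mixtures \cite{Tei63}. Let $n=2t$. For $0\le j\le2t+1$, let component $j$ have all coordinates equal to $+1$ with probability $j/(2t+1)$ each, and weight $2^{-2t}\binom{2t+1}j$. One mixture uses the even $j$ and the other the odd $j$. The probability of any outcome under component $j$ is a polynomial of degree $2t$ in $j$. Its difference of order $2t+1$ vanishes, so the mixtures coincide. All blocks of a vector in $\cU$ are equal, so $L=1/(2t)$. The $t$-th tensor powers of $t+1$ pairwise non-proportional vectors in a plane are independent, so all $s_q>0$.

(c) We start with the term $1/\sigma^3$. It is dominated by $Cn/\sigma^2$ unless $\sigma\le1/100$. In that case take $h_i=\sqrt{2\sigma/n}$ for all $i$, and compare $b=0$ with $b=10\eps$. Since $\tanh b\ge9\eps$, no weights satisfy \eqref{eq:goal} for both. By \eqref{eq:chi} the divergence is at most $C\eps^2\sigma^3$.

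For the other two terms, let $\omega\in\{\pm1\}^{n/2}$. Let $h$ have its first $n/2$ entries equal to $a$ and its remaining entries equal to $a'\omega$, where $a'=20\eps a$ and $\|h\|^2=2\sigma$. Then $2\sigma/n\le a^2\le4\sigma/n\le1/25$, and $P_{h,0}$ is in the class.

An output satisfying \eqref{eq:goal} gives $\pm h$ to within $2\eps\sqrt\sigma$, and the sum of the first $n/2$ entries determines the sign. The resulting estimate of $\omega$ has at most $4\eps^2\sigma/a'^2\le n/200$ wrong signs. So a successful estimator gets an expected fraction of at most $0.11$ of the signs wrong. By Assouad's lemma \cite{Tsy09}, this fraction is at least $1/4$ for some $\omega$ if the sample laws of all neighbouring $\omega$ are within total variation $1/2$. Hence the sample size is at least $c/D_{\rm KL}$ for some pair that differs in one coordinate $j$.

For such a pair the law of $x_{-j}$ is the same. The conditional mean of $x_j$ is $\pm a'g$, where $g=\E[z\mid x_{-j}]$. So $D_{\rm KL}\le5a'^2\,\E g^2$. Let $p_\pm$ be the laws of $x_{-j}$ given $z=\pm1$. Then
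\[
\E g^2=\frac12\sum\frac{(p_+-p_-)^2}{p_++p_-}\le\sum\big(\sqrt{p_+}-\sqrt{p_-}\big)^2=2-2\prod_{i\ne j}\sqrt{1-h_i^2}\le4\sigma .
\]
Also $\E g^2\le1$. Thus $D_{\rm KL}\le C\eps^2\sigma\min(1,\sigma)/n$, as required. \qed

\subsection{Proof of Corollary~\ref{cor:kl}}

Let $p=\pi_{q,i}$, let $\hat p$ be the projection of $\hpi_{q,i}$ onto the simplex, and let $\tilde p=(1-\beta)\hat p+\beta/\ell$. Projection does not increase the distance to $p$. Since $p-\tilde p=(p-\hat p)+\beta(\hat p-1/\ell)$,
\[
D_{\rm KL}(p\|\tilde p)\le\sum_a\frac{(p_a-\tilde p_a)^2}{\tilde p_a}\le\frac{2\ell}\beta\|p-\hat p\|^2+2\beta^2\sum_a\frac{\hat p_a^2+\ell^{-2}}{\tilde p_a}\le\frac{2\ell}\beta\|p-\hat p\|^2+4\beta .
\]
The divergence between the mixtures is at most the divergence between the joint laws of type and sample. Using \eqref{eq:goal} and $r\sigma\le n$, the latter is at most
\[
\log\frac{1+\eps}{1-\eps}+\frac{2\ell n\eps^2}\beta+4n\beta .
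\]
Each of these three terms is at most $\zeta/3$. \qed

\subsection{Proof of Corollary~\ref{cor:cluster}}

Let $x$ have type $q$, let $p\ne q$, and put $\Delta=\|\pi_p-\pi_q\|$. By \eqref{eq:basic} and \eqref{eq:goal}, both $\hpi_p$ and $\hpi_q$ are within $\Delta/8$ of their targets. So $\pi_q$ lies on the correct side of their bisecting hyperplane, at distance at least $3\Delta/8-\Delta/8=\Delta/4$.

Let $v$ be the unit normal of that hyperplane. The variables $v_i^Tx_i$ are independent, and $v_i^Tx_i$ ranges over an interval of length at most $\sqrt2\|v_i\|$. By Hoeffding's inequality, $x$ crosses the hyperplane with probability at most $e^{-\Delta^2/16}$. Finally $\Delta^2\ge2\sigma/w_{\max}$ by \eqref{eq:basic}, and we sum over $p$. \qed

\end{document}
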